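# Minimax Evaluation and Near-Minimax Learning of Arbitrary Treatment Initiation Regimes in Continuous Time under a Known Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule for starting treatment may use everything observed about a patient so far, and may call for treatment at any instant. We study how well such rules can be evaluated and learned from censored survival data when the criterion is restricted mean survival time. We assume sequential ignorability, positivity, no anticipation, independent censoring, and smoothness of the mean outcome in the initiation time. The laws of the covariate process, the assignment and the censoring are treated as known. No Markov property or smoothness in the covariates is assumed.

For every covariate process and every mixture or contrast of regimes, we determine the minimax estimation error up to constants. For every class of regimes, we determine up to logarithmic factors the minimax regret of selecting a member of the class. The answer is a sequence of covering radii, and it is sharp up to constants when that sequence has a geometric peak. Both results allow any linear structural model for the values of the regimes.

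We also characterize root-$n$ estimability in the absence of such a model. For threshold rules on a Brownian marker, the coefficients of a correct, smooth, finite-dimensional linear marginal structural model have minimax rate $n^{-2s/(4s+1)}$, where $s$ is the smoothness in the initiation time.

## 1 Introduction

For many diseases the choice of therapy is settled and its timing is not. Adjuvant therapy after breast cancer surgery is one example. Another is the long debate over the CD4 count at which antiretroviral therapy should begin (Cain et al., 2010). In the second example the starting date cannot be written down at baseline, because it depends on how the patient's condition develops.

Chen et al. (2021) studied the timing problem for censored outcomes. They considered a parametric class of rules that map baseline covariates to a starting time, and maximized a kernel estimate of the value. Since the assigned time is missing for patients who die while waiting, they defined the value through the residual lifetime after the treatment window. The aim of this article is to find the statistical limits of the general problem, in which the criterion is overall restricted mean survival time, a regime is any stopping time, and the class of regimes is arbitrary.

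There are three difficulties. First, almost no patient starts treatment exactly when a given regime says so. Some smoothing over time is needed, and the right amount varies between patients and between the regimes being compared. Second, the untreated history is seen only until treatment or death, so the smoothing cannot look ahead. Third, regret is not a distance. A class may contain many well-separated regimes even though we cannot make each of them optimal in turn, so the usual reduction to a multiple testing problem is not directly available.

Several earlier works are close to ours.

- Nie, Brunskill and Wager (2021) obtained regret bounds for history-dependent when-to-treat policies in discrete time.
- Dynamic marginal structural models were developed by van der Laan and Petersen (2007) and Orellana, Rotnitzky and Robins (2010). Hu and Hogan (2019) used structural models for continuous-time initiation rules.
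- Martinussen, Knudsen and Rytgaard (2026) noted that the effect of starting at a fixed time is not pathwise differentiable, and replaced it by the effect of starting within a fixed window. Zhao, Ying and Xu (2026) studied incremental interventions on the time to treatment.
- With baseline covariates only, Kallus and Zhou (2018) analysed kernel policy evaluation and learning for continuous treatments. Chen and Gao (2026) derived minimax rates for integrals of a smooth regression function over submanifolds.

We know of no earlier characterization of the minimax error or regret that applies to a given, arbitrary covariate process and class of regimes.

We construct one family of seminorms $\|\cdot\|_m$ that governs both problems. Under the assumptions of Sections 3 and 4, and with the design known, the minimax error for a contrast $\pi$ from $n$ patients is of order $\|\pi\|_n$ (Theorem 1). Our main result, Theorem 2, concerns selection from a class. If $\delta_k$ is the radius needed to cover the class by about $2^{2^k}$ balls of $\|\cdot\|_{n/2^k}$, then the minimax regret lies between constant multiples of

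$$
\max_k \frac{\delta_k}{k+1}\qquad\text{and}\qquad \sum_k\delta_k,\qquad 0\le k\le\lceil\log_2 n\rceil .
$$

The constants do not depend on the class, the covariate process or its dimension.

The proofs borrow several ideas. The duality between linear estimation and two-point testing is that of Donoho and Liu (1991). One-sided multiscale reproducing formulas are due to Rychkov (1999). The upper bound on regret is a chaining argument; Bartl and Mendelson (2025) also combine separate mean estimates along a chain. The lower bound uses Sudakov's inequality and an information inequality in the style of Russo and Zou (2016). Its new step is to replace a prior repeatedly by the law of its posterior mean, so that the successive Bayes regrets telescope.

Section 2 describes the data and Section 3 the procedures. Section 4 states the theorems, Section 5 applies them, and Section 6 discusses their limits. All proofs are in the Appendix.

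## 2 Data

A regime may start treatment in $[0,a_0]$ or never. In the study, treatment is started in a longer window $[0,a_1]$ or never, and survival is restricted to $\tau>a_1$. We choose the unit of time so that $a_1=a_0+3$, and write $\infty$ for "never".

Let $(\mathcal F_t)$ be the filtration of the covariate process that a patient would have without treatment. As in joint models, this process is defined for all $t$, although it is only partly observed. Baseline covariates are $\mathcal F_0$-measurable. The case $\mathcal F_t=\mathcal F_0$ is the setting of Chen et al. (2021).

Let $A^*$ be the assigned starting time, $T$ the survival time and $T_C$ the censoring time. Put $\tilde T=\min(T,T_C)$ and $\Delta=I(T\le T_C)$. Put $A=A^*$ if $A^*<\tilde T$, and $A=\infty$ otherwise. For each of $n$ independent patients we observe $(A,\tilde T,\Delta)$ and the covariate history up to $\min(A,\tilde T)$.

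## 3 Methodology

### 3.1 Definitions

Let $T^*(a)$ be the potential survival time under assignment $a\in[0,a_1]\cup\{\infty\}$, taken to be jointly measurable. Put $Y(a)=\min\{T^*(a),\tau\}$.

A *regime* $d$ is an $(\mathcal F_t)$-stopping time with values in $[0,a_0]\cup\{\infty\}$. Its value is its gain in restricted mean survival time over never treating:

$$
V(d)=E\{Y(d)-Y(\infty)\}.
$$

Subtracting $E\,Y(\infty)$ does not affect comparisons between regimes.

A *contrast* $\pi$ is a finite signed measure on a jointly measurable family of regimes, and $V(\pi)=\int V\,\mathrm d\pi$. Single regimes, differences of two regimes and randomized regimes are all contrasts. For each patient, $\pi$ induces a signed measure $\mu_\pi$ on $[0,a_0]$, namely its image under the map from a regime to its starting time.

A *structural model* is a linear space $\mathcal N$ of finitely supported contrasts whose values are assumed to be zero. The marginal structural model $V(d_\theta)=\beta^Tf(\theta)$ corresponds to $\mathcal N=\{\nu:\int f\,\mathrm d\nu=0\}$. The choice $\mathcal N=\{0\}$ imposes nothing.

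We make the following assumptions throughout.

**(A1)** (Consistency and no anticipation.) $T=T^*(A^*)$, and $T^*(a)=T^*(\infty)$ whenever either of these two times is at most $a$.

**(A2)** (Sequential ignorability.) Given $\mathcal F_\infty$ and all potential outcomes, $A^*$ has a density $\rho(t)$ on $[0,a_1]$ and an atom at $\infty$. Here $\rho(t)$ is a function of the covariate history up to $t$.

**(A3)** (Independent censoring.) $T_C$ is independent of the covariates, the potential outcomes and $A^*$.

Write $S_A(t)=1-\int_0^t\rho$ and $S_C(t)=pr(T_C\ge t)$. We call the law of the covariate process, together with $\rho$ and $S_C$, the *design*.

### 3.2 An example

Suppose that a marker $W_t$ is a Brownian motion. A natural regime starts treatment when the marker first reaches a threshold, which may depend on baseline covariates.

Given the marker path, let the untreated hazard be $\lambda(t,W_t)$, with integral $\Lambda_t$. Let a patient who starts treatment at $a$ have restricted mean residual lifetime $q(a,W_a)$. Then

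$$
E\{Y(a)\mid\mathcal F_\infty\}=\int_0^ae^{-\Lambda_t}\,\mathrm dt+e^{-\Lambda_a}q(a,W_a).
$$

This is in general a rough function of $a$. However, suppose that $\lambda$ and $q$ are bounded with bounded derivatives of all orders. Repeated use of Itô's formula then shows that $E\{Y(\sigma+u)\mid\mathcal F_\sigma\}$ is smooth in the delay $u\ge0$, for every stopping time $\sigma$. This smoothness in the delay is the only kind that we require.

### 3.3 Estimation procedure

Let $Y=\min(T,\tau)$ and $D=\min(\tilde T,a_1)$. For a bounded non-anticipating weight process $w$, define the observable score

$$
\xi(w)=\frac{Y\,I(T_C\ge Y)}{S_C(Y)}\left\{I(A<\infty)\frac{w(A)}{\rho(A)}-\frac{I(A=\infty)}{S_A(D)}\int_0^Dw(t)\,\mathrm dt\right\}.
$$

Its mean is $E\int_0^{a_1}w(a)\{Y(a)-Y(\infty)\}\,\mathrm da$. Patients who die while waiting enter through the second term, which does not involve their assigned time. It remains to approximate $\mu_\pi$ by a weight $w$.

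Let $s>0$ be the smoothness in Condition C2 below, and put $r=\lfloor s\rfloor+1$. Take a smooth probability density $\varphi$ with compact support in $(0,1/r)$, and set

$$
K(u)=\sum_{i=1}^r(-1)^{i+1}\binom ri\frac{\varphi(u/i)}{i},\qquad h_j=2^{-j},\qquad K_j(u)=\frac{K(u/h_j)}{h_j}.
$$

Define $\chi_0=K_0$ and $\psi_0=3K_0-2K_0*K_0$. For $j\ge1$, define

$$
\chi_j=K_j-K_{j-1},\qquad
\psi_j=3K_j+3K_{j-1}-2(K_j*K_j+K_j*K_{j-1}+K_{j-1}*K_{j-1}).
$$

The $\chi_j$ are supported in $(0,1)$ and the $\psi_j$ in $(0,2)$. By telescoping,

$$
\sum_{j=0}^J\psi_j*\chi_j=3K_J*K_J-2K_J*K_J*K_J=:\bar K_J. \tag{1}
$$

An *array* $z=(z_j)_{j\ge0}$ is a sequence of progressively measurable processes on $[0,a_0+1]$, extended by zero. The array of a contrast is $z(\pi)=(\chi_j*\mu_\pi)_{j\ge 0}$. Put

$$
|z|_1=\sum_jh_j^s\,E\!\int|z_j|,\qquad |z|_2^2=\sum_jE\!\int z_j^2,\qquad |z|_{\mathcal N}=\inf_{\nu\in\mathcal N}|z-z(\nu)|_1 .
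$$

For real $m>0$, define the seminorm

$$
\|z\|_m=\inf_{e:\,|e|_2<\infty}\left\{|z-e|_{\mathcal N}+m^{-1/2}|e|_2\right\}. \tag{2}
$$

We write $\|\pi\|_m=\|z(\pi)\|_m$. For two regimes we write $\varrho_m(d,d')=\|z(d)-z(d')\|_m$.

The estimator is constructed as follows. If $\|\pi\|_m=0$, set $\hat V_m(\pi)=0$. Otherwise, choose $\nu\in\mathcal N$ such that $z=z(\pi-\nu)$ satisfies

$$
\inf_e\{|z-e|_1+m^{-1/2}|e|_2\}\le2\|\pi\|_m.
$$

Without a structural model, $\nu=0$. Let $\epsilon>0$ solve

$$
\sum_jE\int\min\{z_j(t)^2,\;m\epsilon h_j^s|z_j(t)|\}\,\mathrm dt=m\epsilon^2. \tag{3}
$$

The ratio of the left side to the right side decreases continuously and strictly from $\infty$ to $0$, so there is exactly one solution. Let $\bar z_j$ be $z_j$ clipped to $[-m\epsilon h_j^s,\,m\epsilon h_j^s]$, and put

$$
w=\sum_{j\ge0}\psi_j*\bar z_j,\qquad \hat V_m(\pi)=\frac1n\sum_{i=1}^n\xi_i(w). \tag{4}
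$$

The series converges uniformly. Since all kernels are one-sided, $w(t)$ uses only the history before $t$. Lemma 2 shows that $\epsilon$ is within a factor of two of $\|\pi\|_m$.

### 3.4 Optimal treatment initiation regime

Let $\mathcal D$ be any nonempty class of regimes. Put $k_n=\lceil\log_2n\rceil$, $N_0=1$ and $N_k=2^{2^k}$ for $k\ge1$. For $0\le k\le k_n$, define

$$
\delta_k=\inf_{\mathcal D'\subset\mathcal D,\ |\mathcal D'|\le N_k}\ \sup_{d\in\mathcal D}\ \min_{d'\in\mathcal D'}\varrho_{n/2^k}(d,d'). \tag{5}
$$

The distance changes with $k$: a larger net is examined at a smaller effective sample size.

Choose nets $\mathcal D_k\subset\mathcal D$ with at most $N_k$ points and radius at most $2\delta_k$. For $k<k_n$, link each member of $\mathcal D_{k+1}$ to a nearest member of $\mathcal D_k$ in the distance $\varrho_{n/2^k}$. Estimate the difference in value along that link by (4), with $m=n/2^k$.

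Each $d\in\mathcal D_{k_n}$ is now joined by a chain to the single member of $\mathcal D_0$. Add the estimates along this chain, and let $\hat d^{opt}$ maximize the sum over $\mathcal D_{k_n}$.

## 4 Minimax properties

Let $\nabla_u^r$ denote the $r$th forward difference with step $u$. We impose two conditions.

**C1** For some $\epsilon_0>0$, we have $\epsilon_0\le\rho(t)\le1/\epsilon_0$ on $[0,a_1]$, $S_A(a_1)\ge\epsilon_0$ and $S_C(\tau)\ge\epsilon_0$.

**C2** For a given $L>0$, every stopping time $\sigma$ and every $u>0$,

$$
|E\{\nabla_u^rY(\sigma)\mid\mathcal F_\sigma\}|\le Lu^s\quad\text{almost surely on }\{\sigma+ru\le a_1\}.
$$

Condition C1 is positivity. Condition C2 is Hölder–Zygmund smoothness of order $s$ in the delay. It holds if $u\mapsto E\{Y(\sigma+u)\mid\mathcal F_\sigma\}$ lies in a suitable fixed Hölder ball of order $s$, as in Section 3.2. It requires no continuity in the history.

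Fix a design satisfying C1 and a structural model $\mathcal N$. Let $\mathcal P$ consist of all laws with this design that satisfy (A1)–(A3) and C2, and have $V(\nu)=0$ for all $\nu\in\mathcal N$. Define the minimax error and the minimax regret by

$$
\mathcal E_n(\pi)=\inf_{\hat V}\sup_{\mathcal P}E|\hat V-V(\pi)|,\qquad
\mathcal R_n(\mathcal D)=\inf_{\hat d\in\mathcal D}\sup_{\mathcal P}E\Big\{\sup_{d\in\mathcal D}V(d)-V(\hat d)\Big\}.
$$

The second infimum is over procedures that return a member of $\mathcal D$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $s,L,a_0,\tau,\epsilon_0$ and $\varphi$.

**Theorem 1.** *Under Conditions C1–C2, for every contrast $\pi$ and every $n\ge1$,*

$$
c\|\pi\|_n\le\mathcal E_n(\pi)\le C\|\pi\|_n .
$$

*The estimator $\hat V_n(\pi)$ attains the upper bound.*

**Theorem 2.** *Under Conditions C1–C2, for every class $\mathcal D$ and every $n\ge2$,*

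$$
c\max_{0\le k\le k_n}\frac{\delta_k}{k+1}\le\mathcal R_n(\mathcal D)\le C\sum_{k=0}^{k_n}\delta_k . \tag{6}
$$

*The regime $\hat d^{opt}$ attains the upper bound. Suppose in addition that, for some index $k^*$ and some $M_0\ge1$ and $q_0\in(0,1)$,*

$$
\delta_k\le M_0\,q_0^{|k-k^*|}\,\delta_{k^*}\qquad(0\le k\le k_n). \tag{7}
$$

*Then $\mathcal R_n(\mathcal D)\asymp\delta_{k^*}$, with constants that also depend on $M_0$ and $q_0$.*

Thus $\max_k\delta_k$ always gives the minimax regret to within a factor $C\log n$ in either direction. Because the constants are uniform, the class and the covariate process may change with $n$.

Without a structural model, the distance in (5) has an elementary form. For two regimes let $G=\min(1,|d-d'|)$. We set $G=0$ if both regimes say "never", and $G=1$ if exactly one does. Put

$$
\phi_\lambda(x)=
\begin{cases}
\min\{\lambda x^s,\ \lambda^{1/(s+1)}\},&s<1,\\[2pt]
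\min\{\lambda x,\ \lambda^{3/(s+2)}x^{(2s+1)/(s+2)},\ \lambda^{1/(s+1)}\},&s>1.
\end{cases}
$$

**Theorem 3.** *Let $\mathcal N=\{0\}$, $s\ne1$ and $pr(G>0)>0$. For every $m>0$, we have $\varrho_m(d,d')\asymp\epsilon$, where $\epsilon$ is the positive solution of*

$$
E\,\phi_{m\epsilon}(G)=m\epsilon^2.
$$

In this case, then, the minimax regret is determined up to logarithms by the laws of the pairwise gaps between recommended starting times. No other feature of the covariate process matters.

The last theorem concerns the parametric rate.

**Theorem 4.** *Assume Conditions C1–C2, and fix the design and $\pi$.*

*(a) Let $\mathcal N=\{0\}$. If $\mu_\pi$ almost surely has a Lebesgue density $f$, and $E\int f^2<\infty$, then $\mathcal E_n(\pi)=O(n^{-1/2})$. Otherwise $n^{1/2}\mathcal E_n(\pi)\to\infty$.*

*(b) Let $\mathcal N$ be arbitrary. Suppose that all regimes involved in $\pi$ and $\mathcal N$ take their finite values in one $\mathcal F_\infty$-measurable random closed set $F\subset[0,a_0]$ of Lebesgue measure zero. Then either $V(\pi)=0$ throughout $\mathcal P$, or $n^{1/2}\mathcal E_n(\pi)\to\infty$.*

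Part (b) applies to threshold rules on a Brownian marker. All of them start treatment at a record time of the marker, and the record times form a closed null set. Neither randomizing the threshold nor imposing a linear model on the values restores the parametric rate.

## 5 Applications

We first compute the regret for three classes. Let the baseline covariate $X$ be uniform on $[0,1]^p$, and fix $0<\theta_0<\theta_1\le a_0$. Let $\mathcal H$ consist of the functions $f:[0,1]^p\to[\theta_0,\theta_1]$ for which $f-(\theta_0+\theta_1)/2$ lies in the unit Hölder ball of order $\gamma>0$.

When a marker is used, it is a standard $(\mathcal F_t)$-Brownian motion $W$. Let $\zeta_\theta$ be its first passage time to $\theta$. Put $d_\theta=\zeta_\theta$ if $\zeta_\theta\le a_0$, and $d_\theta=\infty$ otherwise.

**Corollary 1.** *Assume Conditions C1–C2 with $s>1$, and let $\mathcal N=\{0\}$. Constants may depend on the class.*

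*(a) For the logistic or normal-link class of Chen et al. (2021), with the coefficient vector ranging over a fixed ball,*

$$
\mathcal R_n\asymp(\log n/n)^{s/(2s+1)}.
$$

*(b) For the baseline rules $\{f(X):f\in\mathcal H\}$, if $\gamma/p\ne(s-1)/(2s+1)$,*

$$
\mathcal R_n\asymp n^{-s/(2s+1+p/\gamma)}+n^{-\gamma/p}.
$$

*(c) For the threshold rules $\{d_{f(X)}:f\in\mathcal H\}$, if $\gamma/p\ne(2s-1)/(2s+2)$,*

$$
\mathcal R_n\asymp n^{-s/\{2s+1+p/(2\gamma)\}}+n^{-\gamma/(\gamma+p)}.
$$

*At the excluded values, the same rates hold up to logarithmic factors.*

Next we quantify Theorem 4(b) for a dynamic marginal structural model.

**Corollary 2.** *Assume Conditions C1–C2 and the model $V(d_\theta)=\sum_{i=1}^q\beta_if_i(\theta)$ for $\theta\in[\theta_0,\theta_1]$. Let the $f_i$ be known, linearly independent and continuously differentiable. Then the minimax mean absolute error for each $\beta_i$ is of order $n^{-2s/(4s+1)}$.*

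For fixed starting times $d=\theta$, the same model has root-$n$ estimable coefficients by Theorem 4(a). The loss in Corollary 2 comes from letting the rule respond to a rough marker.

## 6 Discussion

Under a known design, the seminorms (2) determine the difficulty of evaluating any contrast of initiation regimes, and their covering radii determine that of learning in any class up to logarithms. We have not removed the logarithmic gap in (6) for classes that fail (7).

Unlike Chen et al. (2021), we treat the design as known. This strengthens the lower bounds but restricts the procedures. The covariate law is used only to choose $\nu$, the clipping levels and the nets.

Some error in the other components can be tolerated. Let $\mathcal N=\{0\}$ and $n\ge2$. Suppose that $\rho$, $S_A$ and $S_C$ are replaced by estimates from an independent sample, with uniform relative error at most $\eta\le1/2$. For contrasts of total variation at most two, the upper bound in Theorem 1 then gains a term $C\eta\log n$. The upper bound in Theorem 2 gains a term $C\eta\log^2n$. We do not determine the minimax risk when the design is harder to estimate.

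Finally, our regret is a worst case over outcome laws, and the selected regime must belong to the class. Margin conditions, Markov assumptions or permission to leave the class define different problems, whose rates may be faster.

## Appendix A. Proofs of the theorems and corollaries

### Notation and lemmas

Let $\mathbb L$ and $\mathbb H$ be the spaces of arrays with finite $|\cdot|_1$ and $|\cdot|_2$, respectively. Write $\langle b,z\rangle=\sum_jE\int b_jz_j$. The Cauchy–Schwarz inequality gives $|e|_1\le C|e|_2$, and truncation shows that $\mathbb H$ is dense in $\mathbb L$. Every $z(\pi)$ lies in $\mathbb L$, because $\int|z_j(\pi)|$ is at most $C$ times the total variation of $\pi$.

Define the convex symmetric set

$$
\mathcal K=\{b\in\mathbb H:\ |b_j|\le h_j^s\text{ for all }j,\quad\langle b,z(\nu)\rangle=0\text{ for all }\nu\in\mathcal N\}.
$$

For $b\in\mathcal K$, $z\in\mathbb L$ and $e\in\mathbb H$,

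$$
\langle b,z\rangle\le|z-e|_{\mathcal N}+\langle b,e\rangle,\qquad\text{and so}\qquad
\langle b,z\rangle\le\max(1,m^{1/2}|b|_2)\,\|z\|_m. \tag{8}
$$

Conversely, for $b\in\mathbb H$,

$$
|\langle b,u\rangle|\le|u|_{\mathcal N}\ \text{ for all }u\in\mathbb H\quad\Longrightarrow\quad b\in\mathcal K. \tag{9}
$$

Indeed, testing against $\operatorname{sign}(b_j)I(|b_j|>h_j^s)$ at level $j$ gives $|b_j|\le h_j^s$ almost everywhere. The inequality then extends by density to $\mathbb L$, where we may take $u=z(\nu)$.

A *sub-Gaussian prior* is a random element $B$ of the convex hull of finitely many points of $\mathcal K$ such that

$$
E\exp\langle u,B\rangle\le\exp\{|u|_2^2/(2n)\}\qquad(u\in\mathbb H). \tag{10}
$$

Such a prior has mean zero. Put $\Phi(b)=\sup_{d\in\mathcal D}\langle b,z(d)\rangle$ and $U(a)=Y(a)-Y(\infty)$.

Call a jointly measurable process $g$ on $[0,a_1]$ *admissible* if it is $\mathcal F_\infty$-measurable, $|g|\le1$, and $|\nabla_u^rg|\le u^s$ wherever the difference is defined. It need not be adapted. We set $g(\infty)=0$.

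The following lemmas are proved in Appendix B.

**Lemma 1.** *(a) If $(\kappa_j)$ is $(\chi_j)$, $(\psi_j)$ or the sequence of their reflections, then in $L^2(\mathbb R)$,*

$$
\Big\|\sum_j\kappa_j*f_j\Big\|^2\le C\sum_j\|f_j\|^2,\qquad \sum_j\|\kappa_j*f\|^2\le C\|f\|^2 .
$$

*(b) Under any law in $\mathcal P$, the functional $\ell(z)=\sum_jE\int(\psi_j*z_j)U$ satisfies $\ell\{z(\pi)\}=V(\pi)$ and $|\ell(z)|\le C|z|_{\mathcal N}$ on $\mathbb L$.*

**Lemma 2.** *The solution of (3) satisfies $\|\pi\|_m/2\le\epsilon\le2\|\pi\|_m$. If $\|\pi_i\|_m\le\delta$ for $i=1,\dots,N$, then uniformly over $\mathcal P$,*

$$
E\max_i|\hat V_m(\pi_i)-V(\pi_i)|\le C\delta\{1+(m/n)\log(2N)\}.
$$

**Lemma 3.** *There are constants $\alpha_0,\alpha>0$ with the following properties.*

*(a) For each admissible $g$ there is a law $Q_g$ with the given design that satisfies (A1)–(A3) and C2. Under it $V(d)=\alpha_0E\,g(d)$, and for one observation $\mathrm{KL}(Q_g,Q_0)\le E\int g^2$.*

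*(b) There is a linear map $b\mapsto g_b$ from $\mathcal K$ to admissible processes such that $P_b=Q_{g_b}$ lies in $\mathcal P$ and*

$$
V(\pi)=\alpha\langle b,z(\pi)\rangle\ \text{ under }P_b,\qquad \mathrm{KL}(P_b,P_0)\le|b|_2^2/4 .
$$

*Moreover, $|\nabla_u^ig_b|\le Cu^{si/r}$ for $0\le i\le r$.*

**Lemma 4.** *(a) For each $z\in\mathbb L$ and $m>0$ there is $b\in\mathcal K$ with $|b|_2\le m^{-1/2}$ and $\langle b,z\rangle=\|z\|_m$.*

*(b) For $1\le k\le k_n$ there is a sub-Gaussian prior with $nE|B|_2^2\le2^{k+2}$ and $E\,\Phi(B)\ge c\delta_k$.*

**Lemma 5.** *Let $B$ be a sub-Gaussian prior. Given $B$, draw data $O$ from $P_B^n$, and put $B'=E(B\mid O)$. Then $B'$ is a sub-Gaussian prior, and*

$$
E|B'|_2^2\le\tfrac12E|B|_2^2,\qquad \alpha\{E\,\Phi(B)-E\,\Phi(B')\}\le\mathcal R_n(\mathcal D).
$$

### Proof of Theorem 1

The upper bound is Lemma 2 with $N=1$ and $m=n$.

For the lower bound, take $b$ from Lemma 4(a) with $z=z(\pi)$ and $m=n$. By Lemma 3, the values of $\pi$ under $P_b$ and $P_0$ differ by $\alpha\|\pi\|_n$, while $\mathrm{KL}(P_b^n,P_0^n)\le1/4$. Pinsker's inequality bounds the total variation distance by $8^{-1/2}$. The two risks of any estimator therefore sum to at least $\alpha\|\pi\|_n(1-8^{-1/2})$. ∎

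### Proof of Theorem 2

*Upper bound.* At level $k$ there are at most $N_{k+1}$ links, each of length at most $2\delta_k$ in $\varrho_{n/2^k}$. Since $2^{-k}\log(2N_{k+1})\le C$, Lemma 2 bounds the expected largest error among them by $C\delta_k$. Hence the expected regret of $\hat d^{opt}$ relative to $\mathcal D_{k_n}$ is at most $C\sum_{k<k_n}\delta_k$.

For $m\le1$ we have $|z|_{\mathcal N}\le C\|z\|_m$, because $|e|_1\le C|e|_2$. As $n/2^{k_n}\le1$, Lemma 1(b) shows that passing from $\mathcal D$ to $\mathcal D_{k_n}$ loses at most $C\delta_{k_n}$.

*Lower bound, step 1: two laws.* Fix $d,d'\in\mathcal D$, and apply Lemma 4(a) to $z(d)-z(d')$ with $m=n$. The value function changes sign between $P_b$ and $P_{-b}$. The two regrets of any regime therefore sum to at least $\alpha\varrho_n(d,d')$. The total variation distance between $P_b^n$ and $P_{-b}^n$ is at most $2\cdot8^{-1/2}<1$. Taking the supremum over $d,d'$ gives

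$$
\delta_0\le C\mathcal R_n(\mathcal D). \tag{11}
$$

*Step 2: priors with a small second moment.* We claim that, for $0\le l\le k_n$, a sub-Gaussian prior with $nE|B|_2^2\le2^l$ satisfies

$$
E\,\Phi(B)\le C\sum_{j=0}^l\delta_j. \tag{12}
$$

Join each $d\in\mathcal D$ to a nearest point $d'\in\mathcal D_l$, and follow the links down to $\mathcal D_0$. By (8), for all $d$ simultaneously,

$$
\langle B,z(d)-z(d')\rangle\le2\delta_l\max\{1,(n/2^l)^{1/2}|B|_2\}.
$$

The right side has mean at most $4\delta_l$.

For the array $z$ of a link at level $j<l$, choose $e$ with $|z-e|_{\mathcal N}+(2^j/n)^{1/2}|e|_2\le3\delta_j$. If $\delta_j=0$, the link contributes zero by (8) and can be omitted. By (10), $\langle B,e\rangle$ is sub-Gaussian with variance proxy at most $9\delta_j^22^{-j}$. By (8), the expected maximum of $\langle B,z\rangle$ over these links is at most

$$
3\delta_j+3\delta_j(2^{1-j}\log N_{j+1})^{1/2}\le C\delta_j.
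$$

The term for the single member of $\mathcal D_0$ has mean zero. This proves (12).

*Step 3: iteration.* Fix $1\le k\le k_n$ and $0\le l\le k$. Start from the prior $B_0$ of Lemma 4(b), and apply Lemma 5 repeatedly to obtain priors $B_1,B_2,\dots$. After $t=k-l+2$ steps, $nE|B_t|_2^2\le2^l$. Therefore

$$
c\delta_k\le E\,\Phi(B_0)=\sum_{i<t}\{E\,\Phi(B_i)-E\,\Phi(B_{i+1})\}+E\,\Phi(B_t)
\le\frac t\alpha\mathcal R_n(\mathcal D)+C\sum_{j=0}^l\delta_j .
$$

Combining this with (11),

$$
\delta_k\le C\Big\{(k-l+1)\mathcal R_n(\mathcal D)+\sum_{j=1}^l\delta_j\Big\}. \tag{13}
$$

The choice $l=0$, together with (11), proves the lower bound in (6).

Under (7), the upper bound in (6) is $O(\delta_{k^*})$. If $k^*=0$, then (11) matches it. Otherwise take $k=k^*$ and $l=\max(0,k^*-t_0)$ in (13). The sum there is at most $M_0q_0^{t_0}\delta_{k^*}/(1-q_0)$. For a sufficiently large constant $t_0$ it can be absorbed into the left side, which gives $\delta_{k^*}\le 2C(t_0+1)\mathcal R_n(\mathcal D)$. ∎

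*The claim about estimated weights in Section 6.* Condition on the auxiliary sample. The modified score differs from $\xi(w)$ by at most $C\eta|\xi(w)|$. The second-moment and supremum bounds in the proof of Lemma 2 therefore persist, and the bias increases by at most $C\eta E\int|w|$.

For total variation at most two and $m\le n$, we have $m\epsilon\le Cn$. Hence

$$
\int|w|\le C\sum_j\min(1,m\epsilon h_j^s)\le C\log n.
$$

A chain has $k_n$ links, which gives the second logarithm.

### Proof of Theorem 3

Let $z=z(d)-z(d')$ and $x_j=\min(1,G/h_j)$. A nonzero smooth compactly supported function $\chi$ satisfies $\int|\chi(t)-\chi(t-u)|\,\mathrm dt\asymp\min(1,|u|)$. By scaling, on each sample path,

$$
\sup|z_j|\le Cx_j/h_j,\qquad \int|z_j|\ge cx_j,
$$

and the support of $z_j$ has measure at most $Ch_j$. It follows that $|z_j|\ge c'x_j/h_j$ on a set of measure at least $c'h_j$. For every $\lambda>0$, therefore,

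$$
\sum_j\int\min(z_j^2,\lambda h_j^s|z_j|)\asymp\sum_j\min(x_j^2/h_j,\ \lambda h_j^sx_j). \tag{14}
$$

We show that (14) is of order $\phi_\lambda(G)$. We may assume $G>0$.

Suppose $s>1$. In the last minimum, the first entry increases geometrically in $j$ and the second decreases geometrically. The sum is thus of order

$$
\sup_{0<h\le1}\min\{h^{-1},\ G^2h^{-3},\ \lambda h^s,\ \lambda Gh^{s-1}\}.
$$

This supremum is the smallest of the endpoint value $\lambda G$ and the four values at which a decreasing entry meets an increasing entry. With $y=G\lambda^{1/(s+1)}$, these four values are $\lambda^{1/(s+1)}$ times

$$
1,\qquad y^{1/s},\qquad y^{2s/(s+3)},\qquad y^{(2s+1)/(s+2)}.
$$

The two middle exponents lie between the outer ones, so the middle terms can be dropped. What remains is $\phi_\lambda(G)$.

Suppose $s<1$. The sum is at most $\sum_j\lambda h_j^sx_j\le C\lambda G^s$. It is also at most $\sum_j\min(h_j^{-1},\lambda h_j^s)\le C\lambda^{1/(s+1)}$. The term with $h_j\asymp\min\{G,\lambda^{-1/(s+1)}\}$ gives the matching lower bound.

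Now take expectations with $\lambda=m\epsilon$. After division by $m\epsilon^2$, the left sides of (3) and of the equation in Theorem 3 are comparable. Each falls by at least a factor $t$ when $\epsilon$ is multiplied by $t\ge1$. Their solutions are therefore comparable, and Lemma 2 completes the proof. ∎

### Proof of Theorem 4

(a) If the density exists and is square integrable, Lemma 1(a) gives $z(\pi)\in\mathbb H$. Then $\|\pi\|_n\le n^{-1/2}|z(\pi)|_2$, and Theorem 1 applies.

Conversely, suppose that $n^{1/2}\|\pi\|_n$ is bounded along a subsequence. By (2), there are arrays that are bounded in $\mathbb H$ and converge to $z=z(\pi)$ in $\mathbb L$. Along a further subsequence they converge almost everywhere, so $z\in\mathbb H$ by Fatou's lemma. By (1) and Lemma 1(a),

$$
\sup_J\int(\bar K_J*\mu_\pi)^2\le C\sum_j\int z_j^2 .
$$

Since $\bar K_J*\mu_\pi\to\mu_\pi$ as distributions, $\mu_\pi$ almost surely has a density obeying the same bound. The right side has finite mean.

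(b) If $V(\pi)$ is not identically zero, Lemma 1(b) gives $|z(\pi)|_{\mathcal N}>0$, and hence $\|\pi\|_m>0$ for all $m$. By Lemma 4(a), fix $b\in\mathcal K$ with $v=\langle b,z(\pi)\rangle>0$.

Let $F^h$ be the closed $h$-neighbourhood of $F$, and let $L_h$ be its expected length. Then $L_h>0$, and $L_h\to0$ as $h\to0$. Convolve the indicator of $F^h$ with a smooth probability density scaled to $(-h,h)$. The result $\omega_h$ satisfies

$$
\omega_h=1\text{ on }F,\qquad |\omega_h^{(i)}|\le Ch^{-i}\quad(0\le i\le r),\qquad E\int\omega_h^2\le L_h. \tag{15}
$$

Fix $h$ and put $g=(4nL_h)^{-1/2}g_b\,\omega_h$. By the product rule for differences and the last assertion of Lemma 3, $g$ is admissible for all large $n$.

On $F$, the process $g$ is a constant multiple of $g_b$. Hence $Q_g\in\mathcal P$, and under this law $V(\pi)=\alpha v(4nL_h)^{-1/2}$. Also $\mathrm{KL}(Q_g^n,Q_0^n)\le1/4$. The two-point argument of Theorem 1 gives

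$$
\liminf_n n^{1/2}\mathcal E_n(\pi)\ge cvL_h^{-1/2}.
$$

Let $h\to0$. ∎

### Proof of Corollary 1

By Theorem 3, for $m\ge1/2$ a constant gap $u\le C$ gives a distance of order

$$
\epsilon_1(u,m)=\min\{m^{-s/(2s+1)},\ u\,m^{-(s-1)/(2s+1)}\}.
$$

A gap that is always at most $u$ gives a distance at most $C\epsilon_1(u,m)$. A gap that is at least $u$ with probability bounded below gives a distance at least $c\epsilon_1(u,m)$.

(a) A grid on the coefficients gives a uniform net with at most $N_k$ points and radius $C\exp(-c2^k)$. Hence

$$
\delta_k\le C\min\{(2^k/n)^{s/(2s+1)},\ \exp(-c2^k)\}.
$$

Varying the intercept gives $N_k+1$ regimes with all gaps at least $c/N_k$. Thus $\delta_k\ge c(2^k/n)^{s/(2s+1)}$ whenever $2^k\le c'\log n$, for a small constant $c'$. For large $n$, take $k^*$ to be the largest such $k$. The upper bound grows geometrically up to $k^*$. Once $2^k\ge C'\log n$, which happens a bounded number of indices later, it is at most $C2^{-k}/n$. So (7) holds, and Theorem 2 applies.

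(b) Put $u_k=2^{-k\gamma/p}$. The class $\mathcal H$ has a uniform net with at most $N_k$ points and radius $Cu_k$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

It also contains more than $N_k$ functions of which any two differ by at least $cu_k$ on a set of volume at least $c$. To construct them, place bumps of height $cu_k$ on a grid of about $C2^k$ cubes, and choose their signs by the Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9).

Therefore $\delta_k\asymp\epsilon_1(u_k,n/2^k)$. The logarithm of this expression is concave and piecewise linear in $k$. Its slopes are nonzero unless $\gamma/p=(s-1)/(2s+1)$, so (7) holds away from that value. Above that value, the maximum occurs where the two entries of $\epsilon_1$ meet, and is of order $n^{-s/(2s+1+p/\gamma)}$. Below it, the maximum occurs at $k_n$ and is of order $n^{-\gamma/p}$.

(c) Consider thresholds $\theta$ and $\theta+u$ in $[\theta_0,\theta_1]$, and let $M=\max_{t\le a_0}W_t$. For $0<t<1$, the strong Markov property gives

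$$
pr(\zeta_\theta\le a_0)\,pr(\zeta_u>t)\le pr(G>t)\le pr(\zeta_u>t)+pr(\theta\le M<\theta+u).
$$

By the reflection principle, $pr(G>t)\asymp\min(1,ut^{-1/2})$.

For $\lambda\le1$, the bounds $c\lambda I(G>1/2)\le\phi_\lambda(G)\le\lambda G$ give $E\phi_\lambda(G)\asymp\lambda u$. For $\lambda\ge1$, put $h=\lambda^{-1/(s+1)}$. Then $\phi_\lambda(G)=h^{-1}\min\{1,(G/h)^{(2s+1)/(s+2)}\}$, whose mean is of order $h^{-1}\min(1,uh^{-1/2})$. Theorem 3 now gives a distance of order

$$
\epsilon_2(u,m)=\min\{m^{-s/(2s+1)},\ u(mu)^{-(2s-1)/(4s+1)},\ u\}.
$$

Since $W$ is independent of $X$, the nets and packings in (b) yield $\delta_k\asymp\epsilon_2(u_k,n/2^k)$. As $k$ grows, the first entry increases and the third decreases. The second decreases if $\gamma/p>(2s-1)/(2s+2)$, and increases under the reverse inequality.

In the first case, the maximum is where the first two entries meet, and has order $n^{-s/\{2s+1+p/(2\gamma)\}}$. In the second case, it is where the last two meet, and has order $n^{-\gamma/(\gamma+p)}$. In both cases (7) holds.

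At the excluded values in (b) and (c), use (6). ∎

### Proof of Corollary 2

By linear independence, $\beta_i=V(\pi)$ for a contrast $\pi$ with a bounded density in $\theta$. The reflection principle gives $pr(|\zeta_\theta-\zeta_{\theta'}|\le2h)\le2\exp\{-(\theta-\theta')^2/(4h)\}$. Hence

$$
E\int z_j(\pi)^2\le\frac C{h_j}\iint pr(|\zeta_\theta-\zeta_{\theta'}|\le2h_j)\,\mathrm d\theta\,\mathrm d\theta'\le Ch_j^{-1/2}.
$$

In (2), let $e$ retain the levels $j\le J$ of $z(\pi)$. Then $\|\pi\|_n\le C(h_J^s+n^{-1/2}h_J^{-1/4})$. Take $h_J\asymp h:=n^{-2/(4s+1)}$ and apply Theorem 1. This proves the upper bound.

For the lower bound, let $F=\{t\le a_0:W_t=\max_{u\le t}W_u\}$. If $t\in F^h$, the maximum of $W$ over $[0,t+h]$ is attained at or after $t-h$. By the arcsine law, this has probability at most $C\{h/(t+h)\}^{1/2}$. Integration over $t$ gives $L_h\le Ch^{1/2}$.

Let $f_M$ be the density of $M$. Define a bounded function $v$ by

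$$
v=0\ \text{ below }\theta_0,\qquad v=-f_i'/f_M\ \text{ on }[\theta_0,\theta_1],\qquad v=f_i(\theta_1)/pr(M>\theta_1)\ \text{ above }\theta_1.
$$

Then $E\{v(M)I(M\ge\theta)\}=f_i(\theta)$ on $[\theta_0,\theta_1]$.

By (15), $g=c_1h^sv(M)\omega_h$ is admissible for a small constant $c_1>0$. Under $Q_g$ we have $V(d_\theta)=\alpha_0c_1h^sf_i(\theta)$, so the structural model holds with $\beta_i=\alpha_0c_1h^s$. Finally, for small $c_1$,

$$
\mathrm{KL}(Q_g^n,Q_0^n)\le Cc_1^2nh^{2s+1/2}\le1/4 .
$$

The two-point argument gives a lower bound of order $h^s$. ∎

## Appendix B. Proofs of the lemmas

### Proof of Lemma 1

(a) For $j\ge1$, $\kappa_j$ is the dilation to scale $h_j$ of one smooth compactly supported function with integral zero. Its Fourier transform is thus bounded by $C\min\{h_j|\omega|,(h_j|\omega|)^{-1}\}$. Hence $\sum_{j\ge0}|\hat\kappa_j(\omega)|^2\le C$. Both inequalities follow from Plancherel's theorem and the Cauchy–Schwarz inequality.

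(b) By the definition of $K$,

$$
\int K_j(u)U(t+u)\,\mathrm du-U(t)=(-1)^{r+1}\int\varphi(v)\nabla^r_{h_jv}Y(t)\,\mathrm dv .
$$

Let $H$ be a convolution of one, two or three kernels $K_i$, each with $h_i\le h$. Apply C2 at the stopping times $\sigma+u$ and use the tower property, removing one factor at a time. This gives

$$
\Big|E\Big\{\int H(u)U(\sigma+u)\,\mathrm du-U(\sigma)\,\Big|\,\mathcal F_\sigma\Big\}\Big|\le Ch^s \tag{16}
$$

on the event that $\sigma$ plus the sum of the bandwidths is at most $a_1$.

For $j\ge1$, the coefficients in the definition of $\psi_j$ sum to zero. Thus, for $t\le a_0+1$,

$$
\Big|E\Big\{\int\psi_j(u)U(t+u)\,\mathrm du\,\Big|\,\mathcal F_t\Big\}\Big|\le Ch_j^s .
$$

For $j=0$ this holds because $U$ is bounded. As $z_j(t)$ is $\mathcal F_t$-measurable, Fubini's theorem gives $|\ell(z)|\le C|z|_1$.

By (1), the $J$th partial sum of $\ell\{z(d)\}$ equals $E\{I(d<\infty)\int\bar K_J(u)U(d+u)\,\mathrm du\}$. By (16), it differs from $V(d)$ by at most $Ch_J^s$, uniformly in $d$. Integration against $\pi$ gives $\ell\{z(\pi)\}=V(\pi)$. In particular $\ell$ vanishes on $z(\mathcal N)$, so $|\ell(z)|\le C|z|_{\mathcal N}$. ∎

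### Proof of Lemma 2

If $\|\pi\|_m=0$, then $|z(\pi)|_{\mathcal N}=0$. In that case $V(\pi)=0$ by Lemma 1(b), and the estimator is exact.

Otherwise, (3) says that $\langle\bar z,z\rangle=m\epsilon^2$. We have $\bar z_j^2\le\bar z_jz_j$ everywhere, and $h_j^s|z_j|=\bar z_jz_j/(m\epsilon)$ wherever clipping occurs. Therefore

$$
|\bar z|_2^2\le m\epsilon^2,\qquad|z-\bar z|_1\le\epsilon. \tag{17}
$$

This gives $\|\pi\|_m\le2\epsilon$. In the other direction, for every $e\in\mathbb H$,

$$
\epsilon=\langle\bar z/(m\epsilon),z\rangle\le|z-e|_1+m^{-1/2}|e|_2 .
$$

By the choice of $\nu$, it follows that $\epsilon\le2\|\pi\|_m$.

Next we compute the mean of the score. Put $D_0=\min\{T^*(\infty),a_1\}$. On $\{T_C\ge Y\}$, assumption (A1) shows that almost surely $A<\infty$ exactly when $A^*<D_0$. In the opposite case, $Y=Y(\infty)$ and $D=D_0$. Integrating first over $T_C$ and then over $A^*$ gives

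$$
E\,\xi(w)=E\int_0^{D_0}w(a)\{Y(a)-Y(\infty)\}\,\mathrm da=E\int_0^{a_1}wU=\ell(\bar z).
$$

The middle equality holds because $U(a)=0$ for $a\ge T^*(\infty)$.

Since $\ell(z)=V(\pi)$, Lemma 1(b) and (17) bound the bias by $C\epsilon$. By C1, Lemma 1(a) and (17),

$$
E\,\xi(w)^2\le CE\int w^2\le Cm\epsilon^2,\qquad|\xi(w)|\le C\sup|w|\le Cm\epsilon .
$$

Put $x=(m/n)\log(2N)$. Bernstein's inequality and a union bound show that the expected largest centred error among the $N$ contrasts is at most $C\delta(x^{1/2}+x)$. Adding the bias proves the claim. ∎

### Proof of Lemma 3

(a) Put $\tau'=(a_1+\tau)/2$, and take a uniform variable $\Xi$ independent of $\mathcal F_\infty$. For a constant $c_2\le\min(1/4,L/\tau)$, set

$$
T^*(a)=\tau'+(\tau-\tau')\,I\{\Xi\le1/2+c_2g(a)\}.
$$

Generate $A^*$ and $T_C$ from the design. All potential survival times exceed $a_1$, so (A1) holds. Conditioning on $\mathcal F_\infty$ verifies C2 and gives $V(d)=\alpha_0E\,g(d)$, with $\alpha_0=c_2(\tau-\tau')$.

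Revealing the whole covariate path together with $(A^*,T,T_C)$ can only increase the divergence. A Bernoulli law with mean $1/2+x$ has divergence at most $4x^2$ from the one with mean $1/2$. Hence

$$
\mathrm{KL}(Q_g,Q_0)\le4c_2^2E\,g(A^*)^2\le4c_2^2\epsilon_0^{-1}E\int g^2.
$$

Choose $c_2$ so that $4c_2^2\le\epsilon_0$.

(b) Put $g_b(a)=c_3\sum_j\int b_j(t)\chi_j(t-a)\,\mathrm dt$. The $i$th derivative of the $j$th integral is bounded by $Ch_j^{s-i}$. Hence, for $0\le i\le r$,

$$
|\nabla_u^ig_b|\le Cc_3\sum_jh_j^s\min\{1,(u/h_j)^i\}\le Cc_3u^{si/r}.
$$

For $i<r$, the last step uses $\min(1,x^i)\le x^{si/r}$. For $i=r$, split the sum at $h_j=u$ and use $r>s$.

Lemma 1(a) gives $E\int g_b^2\le Cc_3^2|b|_2^2$. For small $c_3$, the process $g_b$ is thus admissible and the divergence bound holds. Finally, $E\,g_b(d)=c_3\langle b,z(d)\rangle$. This gives the formula for $V$ with $\alpha=\alpha_0c_3$, and the structural model holds because $b\in\mathcal K$. ∎

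### Proof of Lemma 4

(a) By the Hahn–Banach theorem, there is a linear functional on $\mathbb L$ that is dominated by $\|\cdot\|_m$ and takes the value $\|z\|_m$ at $z$. On $\mathbb H$ it is dominated by both $m^{-1/2}|\cdot|_2$ and $|\cdot|_{\mathcal N}$. It is therefore represented there by some $b$ with $|b|_2\le m^{-1/2}$, and $b\in\mathcal K$ by (9). The representation extends to $\mathbb L$ by density.

(b) If $\delta_k=0$, take $B=0$. Otherwise put $m=n/2^k$ and $N=N_k+1$. By (5), greedy selection gives $N$ regimes whose arrays $z^1,\dots,z^N$ are pairwise more than $\delta_k/2$ apart in $\|\cdot\|_m$.

On an auxiliary probability space, let $\mathbb G$ be the centred Gaussian process on $\mathbb H$ with covariance $\langle\cdot,\cdot\rangle$. We first show that, for all $e^1,\dots,e^N\in\mathbb H$,

$$
E\max_i\{|z^i-e^i|_{\mathcal N}+n^{-1/2}\mathbb G(e^i)\}\ge c\delta_k. \tag{18}
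$$

If $|z^i-e^i|_{\mathcal N}>\delta_k/8$ for some $i$, that index alone proves (18). Otherwise, (2) implies $|e^i-e^j|_2\ge m^{1/2}\delta_k/4$ for $i\ne j$. Sudakov's inequality (Ledoux and Talagrand, 1991, Theorem 3.18) states that

$$
E\max_i\mathbb G(e^i)\ge c(\log N)^{1/2}\min_{i\ne j}|e^i-e^j|_2 .
$$

Since $m\log N\ge n\log2$, (18) follows.

Let $\mathcal Q$ be the set of random probability vectors $q=(q_1,\dots,q_N)$ on the auxiliary space. It is convex and weakly compact in $(L^2)^N$. Define

$$
J(e,q)=\sum_iE\big[q_i\{|z^i-e^i|_{\mathcal N}+n^{-1/2}\mathbb G(e^i)\}\big].
$$

This function is convex and continuous in $e\in\mathbb H^N$, and linear and weakly continuous in $q$. Its maximum over $q$ is the left side of (18). Sion's (1958) theorem allows the infimum and maximum to be interchanged for such a function when one of the two convex domains is compact. So there is one $q\in\mathcal Q$ with $J(e,q)\ge c\delta_k$ for every $e$.

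Put $p_i=Eq_i$, and discard the indices with $p_i=0$. By the Riesz representation theorem, define $b^i\in\mathbb H$ through

$$
p_i\langle b^i,u\rangle=n^{-1/2}E\{q_i\mathbb G(u)\}.
$$

Then, for every $e$,

$$
\sum_ip_i\{|z^i-e^i|_{\mathcal N}+\langle b^i,e^i\rangle\}\ge c\delta_k. \tag{19}
$$

Taking $e^i=tu$ and letting $t\to\pm\infty$ shows that $|\langle b^i,u\rangle|\le|u|_{\mathcal N}$. Hence $b^i\in\mathcal K$ by (9). Letting each $e^i$ tend to $z^i$ in $\mathbb L$ in (19) gives $\sum_ip_i\langle b^i,z^i\rangle\ge c\delta_k$.

Draw an index $I$ with conditional probabilities $q$, and put $B=b^I$. Then $E\,\Phi(B)\ge c\delta_k$. Moreover, $\langle B,u\rangle=n^{-1/2}E\{\mathbb G(u)\mid I\}$, so Jensen's inequality gives (10).

Finally, take $u=nb^i$ in (10) and keep only the term $I=i$. This yields $n|b^i|_2^2\le2\log(1/p_i)$. Therefore $nE|B|_2^2\le2\log N\le2^{k+2}$. ∎

### Proof of Lemma 5

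The posterior mean $B'$ lies in the same convex hull as $B$, and it satisfies (10) by Jensen's inequality.

Put

$$
Z=n\langle B'(O),B\rangle-\tfrac n2|B'(O)|_2^2 .
$$

Under the product of the marginal laws of $B$ and $O$, (10) gives $Ee^Z\le1$. The Donsker–Varadhan inequality states that $E_PZ\le\mathrm{KL}(P,Q)+\log E_Qe^Z$. It therefore bounds the mean of $Z$ under the joint law by the mutual information $\mathcal I(B;O)$. Under the joint law, $E\langle B',B\rangle=E|B'|_2^2$. Hence

$$
\tfrac n2E|B'|_2^2=EZ\le\mathcal I(B;O)\le E\,\mathrm{KL}(P_B^n,P_0^n)\le\tfrac n4E|B|_2^2 .
$$

This is the first inequality.

For any procedure $\hat d$ with values in $\mathcal D$, conditioning on the data gives

$$
E\langle B,z(\hat d)\rangle=E\langle B',z(\hat d)\rangle\le E\,\Phi(B').
$$

By Lemma 3(b), its Bayes regret is at least $\alpha\{E\,\Phi(B)-E\,\Phi(B')\}$. Its worst-case regret over $\mathcal P$ is at least its Bayes regret, which proves the second inequality. ∎
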